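\documentclass[11pt]{article}
\usepackage[a4paper,total={5.8in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{The Angular Cycle Cover Problem: worst-case bounds and inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The angular cycle cover problem asks for node-disjoint cycles through $n$ points in the plane with minimum total turning angle. In experiments with angular costs, the incident weak sum bound of de Meijer and Sotirov is almost exact. We ask how far from the optimum it can be, and show that the worst-case ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

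Stronger bounds gain little. There are point sets on which every linearization based bound, and level $\lfloor\log n\rfloor$ of the Lasserre hierarchy, miss the optimum by a factor $\Omega(\log n/(\log\log n)^2)$.

The same construction shows that neither the angular cycle cover problem nor the angular-metric traveling salesman problem has a constant factor approximation unless $\mathcal{NP}=\mathcal{ZPP}$. A factor $(\log n)^{1-\varepsilon}$ is impossible unless $\mathcal{NP}$ has randomized quasi-polynomial algorithms. Thus the $O(\log n)$-approximation of Aggarwal et al.\ is nearly optimal.
\end{abstract}

\section{Introduction}
In the quadratic cycle cover problem (\textsc{QCCP}) one partitions the nodes of a digraph into directed cycles and pays for each pair of consecutive arcs. If the nodes are points in the plane, all arcs are present and the cost is the turning angle, one obtains the \textsc{Angle-CCP}. Requiring a single cycle gives the \textsc{Angle-TSP}.

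Aggarwal et al.\ \cite{Aggarwal} prove that both problems are $\mathcal{NP}$-hard and give $O(\log n)$-approximation algorithms. Fekete and Krupke \cite{Fekete} obtain constant factors by linear programming when each point may be traversed in only a bounded number of directions. For heuristics, see Stan\v{e}k et al.\ \cite{Stanek}. We know of no result that improves the logarithmic factor for general point sets or that excludes a constant one.

De Meijer and Sotirov \cite{MS} study linearization based bounds for the \textsc{QCCP}, a family introduced by Hu and Sotirov \cite{HS}. Their cheapest bound, $LBB1$, comes from incident weak sum matrices. On their small random instances with angle and distance costs it reaches at least $98\%$ of the optimum. Semidefinite bounds are developed in \cite{MS2}. The experiments suggest the question studied here: \emph{does plane geometry force $LBB1$, or some other linearization based bound, to be within a constant factor of the optimum?}

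The closest techniques concern points and lines. Balogh and Solymosi \cite{BSo} and Balogh and Samotij \cite{BSa} use random subsets of grids to bound $\varepsilon$-nets for lines from below, and Hoshen and Samotij \cite{HoS} determine the optimal order. Covering points by lines is APX-hard, see \cite{DJ}, and the recent preprint \cite{Hit} rules out constant factors for the dual problem of hitting lines. These results do not directly apply to turning angles: $n$ points on a circle need $n/2$ lines, but have a tour of cost $2\pi$.

\paragraph{Main results and outline.}
The answer to our question is negative, and we determine the worst case up to factors of $\log\log n$. We first prove that $LBB1$ is always within a factor $8(1+\log n)$ of the optimum. We then turn any uniform hypergraph into a point set whose angular optimum is proportional, up to absolute constants, to the vertex cover number. The point set is a large window of a translation invariant random lattice set. Cycles of small total angle have few corners compared to the size of the window, so inside small cells they can be compared with line covers.

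Complete hypergraphs give the ratio $\Omega(\log n/\log\log n)$ for $LBB1$ and for column generation. To treat all linearization based bounds and the Lasserre hierarchy, we add auxiliary points so that each arc depends on few vertices of the hypergraph. These ratios are unconditional. Finally, hard vertex cover instances give the inapproximability results.

Section \ref{sec:bounds} defines the bounds and proves the logarithmic guarantee. Section \ref{sec:constr} contains the construction. The ratios are derived in Section \ref{sec:gaps} and the hardness results in Section \ref{sec:hard}.

\subsection*{Notation}
Logarithms are natural. An arc $e$ runs from $e^+$ to $e^-$ and has length $d_e$. The turning angle between consecutive arcs $e,f$ is $\alpha_{ef}\in[0,\pi]$. A closed walk $W$ has total turning angle $T(W)$ and length $L(W)$. A cycle is a closed walk without repeated nodes. As in \cite{MS}, it may have two nodes. The least number of lines covering a point set $Z$ is $\lc(Z)$. The vertex cover number of a hypergraph $H$ is $\tau(H)$, and its fractional version is $\tau^*(H)$.

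\section{The Angular Cycle Cover Problem and its Bounds}\label{sec:bounds}
In this section we recall the bounds and show that $LBB1$ loses at most a logarithmic factor.

Let $P\subseteq\mathbb{R}^2$ have $n\ge2$ points. The set $X$ of cycle covers of the complete digraph on $P$ consists of the binary arc vectors $x$ satisfying
\begin{equation}\label{eq:deg}
\sum_{e:\,e^+=i}x_e=\sum_{e:\,e^-=i}x_e=1\qquad\forall i\in P .
\end{equation}
For consecutive arcs let $Q_{ef}=\alpha_{ef}+\beta(d_e+d_f)/2$, and let $Q_{ef}=0$ otherwise. A closed walk then costs $Q(W)=T(W)+\beta L(W)$. We write $OPT(P)=\min_{x\in X}x^TQx$. This section allows any $\beta\ge0$. Later sections take $\beta=0$, except in Remark \ref{rem:dist}.

A matrix $\hat Q$ is linearizable with vector $\hat p$ if $x^T\hat Qx=\hat p^Tx$ for all $x\in X$. If also $\hat Q\le Q$ entrywise, then $\min_{x\in X}\hat p^Tx$ is a \emph{linearization based bound}. Let $v^*_{LBB}$ be the supremum of all such bounds. It dominates $LBB1$, $LBB2$, $LBB3$, the Gilmore-Lawler type bound and their reformulated versions in \cite{MS}. The value of $LBB1$ is
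\[
v^1_{LBB}=\max\Big\{\sum_{i\in P}(u_i+u_i')\ \Big|\ u_{e^+}+u'_{e^-}\le b_e+c_e\ \ \forall e,\quad b_e+c_f\le Q_{ef}\ \text{ if } e^-=f^+\Big\}.
\]
The column generation bound $v_{CG}$ is the least cost of a nonnegative combination of cycles that covers each node with weight exactly one.

\begin{proposition}\label{prop:walk}
The value $v^1_{LBB}$ is the least cost of a nonnegative combination of closed walks that visits each node with weight one, counting repeated visits. In particular, $v^1_{LBB}\le v_{CG}$.
\end{proposition}
\begin{proof}
The dual program minimizes $\sum Q_{ef}y_{ef}$ over $x,y\ge0$, subject to \eqref{eq:deg} and $\sum_fy_{ef}=x_e=\sum_gy_{ge}$. Here $y$ is indexed by pairs of consecutive arcs. So $y$ is a circulation in the line digraph, and such circulations are exactly the nonnegative combinations of closed walks.
\end{proof}

We use two classical facts, see \cite{Milnor}. Every closed walk has $T(W)\ge2\pi$. Passing to an inscribed closed polygon, which we call shortcutting, increases neither $T$ nor $L$.

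\begin{lemma}\label{lem:merge}
If cycles of total cost $K$, not necessarily disjoint, cover $P$, then $OPT(P)\le2K$.
\end{lemma}
\begin{proof}
Two closed walks with a common node can be concatenated there. This preserves length and adds at most $2\pi$ to the angle. Repeat until the walks are disjoint. There are fewer concatenations than cycles, and each cycle costs at least $2\pi$, so the cost at most doubles. Finally, shortcut repeated nodes.
\end{proof}

The next proof uses set covering, as does the algorithm of \cite{Aggarwal}.

\begin{theorem}\label{thm:upper}
For every $P$ and every $\beta\ge0$ we have $OPT(P)\le8(1+\log n)\,v^1_{LBB}$.
\end{theorem}
\begin{proof}
Cut a closed walk $W=(i_1,\dots,i_m)$ greedily into maximal runs $R_1,\dots,R_k$ without repeated nodes. For $j<k$, the first node of $R_{j+1}$ occurs in $R_j$. This gives a closed subwalk, all but one of whose angles are angles of $W$ at positions in $R_j$. These angles sum to at least $\pi$. Hence $\pi(k-1)\le T(W)$, and so $2\pi k\le3T(W)$.

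Only $R_k$ can be a single node, and in that case we append $i_1$ to it. Now close each run to a cycle. This at most doubles its length and adds at most $2\pi$ to its interior angles. The resulting cycles cost at most $4Q(W)$ and account for every visit of $W$.

By Proposition \ref{prop:walk}, the set $P$ therefore has a fractional cover by cycles of cost at most $4v^1_{LBB}$. The integrality gap of weighted set cover is at most $1+\log n$ \cite{Chvatal}. Lemma \ref{lem:merge} completes the proof.
\end{proof}

\section{From Hypergraphs to Point Sets}\label{sec:constr}
In this section we build a point set whose angular optimum measures the vertex cover number of a given hypergraph.

\subsection{The construction}
Let $H$ be an $r$-uniform hypergraph on $\{0,\dots,N-1\}$ with $r\ge2$ and at least one edge. Write $\tau=\tau(H)$ and set
\[
p=N^{-2},\qquad w=N^{50r},\qquad M=N^2w^3,\qquad \mu=M/N .
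\]
A \emph{standard line} has an equation $y=dx+c$, where $d$ is a vertex of $H$ and $c\in\mathbb{Z}$. We identify slopes with directions, and write $\ell_d(z)$ for the line through $z$ in direction $d$.

\begin{definition}
Declare each standard line \emph{active} with probability $p$, independently. A point $z\in\mathbb{Z}^2$ is \emph{marked} if there is an edge $I$ of $H$ such that $\ell_d(z)$ is active for all $d\in I$. Let $P_H$ be the image of the marked points of $[0,M)\times[0,NM)$ under the map $(x,y)\mapsto(x,y/N)$.
\end{definition}

The set $P_H$ lies in $[0,M)^2$. It has $N^{O(r)}$ points and can be sampled in expected time $N^{O(r)}$. The scaling preserves collinearity, so we describe lines in the unscaled coordinates. Let $n_d$ be the number of active lines of slope $d$ that contain an integer point of $[0,M)\times[0,NM)$.

\begin{proposition}\label{prop:complete}
Suppose that $|P_H|\ge2$ and $n_d\le4\mu$ for all $d$. Then $P_H$ has a Hamiltonian cycle of cost at most $8\pi\mu\tau$, and $v_{CG}\le8\pi\mu\tau^*(H)$.
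\end{proposition}
\begin{proof}
The active lines with slopes in a minimum vertex cover contain all marked points, and at most $4\mu\tau$ of them are needed. Assign each point to one such line, and visit the points line by line, in order along each line. Only the first and last point of a line can have a nonzero angle. This proves the first claim.

Similarly, a fractional vertex cover gives a fractional cover of $P_H$ by lines, of total weight $\Lambda$ with $1\le\Lambda\le4\mu\tau^*(H)$. By duality, $v_{CG}=\sum_iu_i$ for a vector $u$ satisfying $\sum_{i\in W}u_i\le T(W)$ for all cycles $W$. Any two or more collinear points form a cycle of cost $2\pi$, so their $u$-values sum to at most $2\pi$. If at most one $u_i$ is positive, this gives $v_{CG}\le2\pi$. Otherwise it shows that the positive values on any line sum to at most $2\pi$. In both cases $v_{CG}\le2\pi\Lambda$.
\end{proof}

\subsection{Covering one cell by lines}
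For the lower bound we first consider lines only. The idea is to reveal a small random part of an optimal line cover, after which the rest is nearly independent. We take this conditioning method from Kozma and Samotij \cite{KS} and prove the form that we need.

Let $(Y_\ell)_{\ell\in\mathcal L}$ be finitely many discrete random variables, and let $0<\theta\le1/2$. Independently of $Y$, choose $\vartheta$ uniformly from $[\theta,2\theta]$, and put each $\ell$ in a set $U$ independently with probability $\vartheta$. We write $Y_S=(Y_\ell)_{\ell\in S}$.

\begin{lemma}\label{lem:pin}
Let $f$ be a $[0,1]$-valued function of $Y$, and put $\Phi(S)=\E[(\E[f\mid Y_S])^2]$ for $S\subseteq\mathcal L$. If $B_1,B_2,\ldots\subseteq\mathcal L$ are disjoint sets of size at most $r$, then
\[
\sum_j\E\big[\Phi(U\cup B_j)-\Phi(U)\big]\le\theta^{-r}.
\]
\end{lemma}
\begin{proof}
The function $\Phi$ is nondecreasing with values in $[0,1]$. Let $\partial_\ell(S)=\Phi(S\cup\{\ell\})-\Phi(S\setminus\{\ell\})\ge0$. The derivative of $\E[\Phi(U)\mid\vartheta]$ in $\vartheta$ is $\sum_\ell\E[\partial_\ell(U)\mid\vartheta]$. Averaging over $\vartheta$ gives $\sum_\ell\E\,\partial_\ell(U)\le1/\theta$. For $B=\{\ell_1,\dots,\ell_k\}$ with $k\le r$ we have
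\[
\Phi(U\cup B)-\Phi(U)\le\sum_{i=1}^k\partial_{\ell_i}\big(U\cup\{\ell_1,\dots,\ell_{i-1}\}\big).
\]
Given $\vartheta$, the $i$th argument is distributed as $U$ conditioned on an event of probability at least $\theta^{r-1}$. So the $i$th term has expectation at most $\theta^{1-r}\,\E\,\partial_{\ell_i}(U)$. Now sum over the disjoint sets $B_j$.
\end{proof}

Let $\Gamma=\{0,\dots,w-1\}\times\{0,\dots,Nw-1\}$, and let $Z$ be its set of marked points.

\begin{proposition}\label{prop:cell}
We have $\E\,\lc(Z)\ge\tau w/(64N)$.
\end{proposition}
\begin{proof}
Let $\mathcal A$ be the set of active lines meeting $\Gamma$. Let $\mathcal C$ be a minimum line cover of $Z$, chosen as a function of $\mathcal A$. Suppose that $t:=\E|\mathcal C|<\tau w/(64N)$, so that $t\le w/64$. Put
\[
\kappa=(p/2)^r\ge N^{-3r},\qquad h=2/\kappa,\qquad\theta=N^{-14}.
\]
Let $\mathcal D$ be the set of directions of nonzero integer vectors with entries in $[-h,h]$. It contains the standard slopes, and $|\mathcal D|\le3h^2$. Let $\mathcal L$ be the set of lines that meet $\Gamma$ and have a direction in $\mathcal D$. Each direction contributes at most $2hNw$ lines. Each standard slope contributes at most $2Nw$ lines, with at most $w$ points of $\Gamma$ on each.

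For $\ell\in\mathcal L$ let $Y_\ell=(\one[\ell\in\mathcal A],\one[\ell\in\mathcal C])$. Choose $U$ as above, and let $\F$ be generated by $U$ and $Y_U$. Define
\[
a_\ell=\Pr(\ell\in\mathcal A\mid\F),\qquad c_\ell=\Pr(\ell\in\mathcal C\mid\F),\qquad q_\ell=\Pr(\ell\in\mathcal A\setminus\mathcal C\mid\F).
\]
Let $z$ be a uniform point of $\Gamma$, independent of everything else. Conditional expectations below are taken with $z$ fixed.

\smallskip\noindent\emph{Step 1: little is revealed about $\mathcal A$.}
For every $\lambda>0$, a bit with mean $x$ has entropy at most $\lambda x+\exp(-\lambda)$. Take $\lambda=8N^2$. Since $r\le N$, we have $|\mathcal L|\le48N(2N^2)^{3r}w\le\exp(\lambda)w$. Hence
\[
\sum_{\ell\in\mathcal L}\Ent(Y_\ell)\le2N^2w\log2+\lambda t+w\le2N^2w .
\]
So the entropy of $Y_U$, averaged over $U$, is at most $4\theta N^2w$. The activity bits are independent. For fixed $U$, their mutual informations with $Y_U$ therefore sum to at most $\Ent(Y_U)$. Pinsker's inequality gives
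\[
\sum_{\ell\in\mathcal L\text{ standard}}\E(a_\ell-p)^2\le2\theta N^2w .
\]

\smallskip\noindent\emph{Step 2: most points have an unblocked edge.}
Call a standard line \emph{blocked} if $a_\ell<3p/4$ or $c_\ell>p/4$. An unblocked line has $q_\ell\ge p/2$. The expected number of blocked lines is at most
\[
32\theta N^6w+4t/p\le Nw/16+\tau Nw/16\le\tau Nw/8 .
\]
Since $|\Gamma|=Nw^2$, the expected number of blocked lines through $z$ is at most $\tau/8$. Every line contains at most $Nw$ points of $\Gamma$, so also $\E\sum_{\delta\in\mathcal D}c_{\ell_\delta(z)}\le t/w\le1/64$.

By Markov's inequality, with probability at least $3/4$ fewer than $\tau$ lines through $z$ are blocked and $\sum_\delta c_{\ell_\delta(z)}\le1/2$. The blocked slopes then miss an edge $I$ of $H$, and this edge satisfies
\begin{equation}\label{eq:good}
\Big(1-\sum_{\delta\in\mathcal D\setminus I}c_{\ell_\delta(z)}\Big)\prod_{d\in I}q_{\ell_d(z)}\ge\frac\kappa2 .
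\end{equation}

\smallskip\noindent\emph{Step 3: the lines through $z$ are nearly independent.}
Fix an edge $I=\{d_1,\dots,d_r\}$ and a direction $d_0\in\mathcal D\setminus I$. For $i\ge1$ let $f_i=\one[\ell_{d_i}(z)\in\mathcal A\setminus\mathcal C]$. Let $f_0$ be either $\one[\ell_{d_0}(z)\in\mathcal C]$ or the constant $1$. We claim that
\begin{equation}\label{eq:indep}
\E\,\Big|\E[f_0\cdots f_r\mid\F]-\prod_{i=0}^r\E[f_i\mid\F]\Big|\le\eta:=r\sqrt{2\theta^{-r}/w}.
\end{equation}
Fix $i\ge1$. Put $g=f_0\cdots f_{i-1}$ and $B(z)=\{\ell_{d_0}(z),\dots,\ell_{d_{i-1}}(z)\}$. For fixed $U$ and $z$, the variable $g$ is a function of $Y_{B(z)}$. Thus
\[
\E[gf_i\mid Y_U]-\E[g\mid Y_U]\,\E[f_i\mid Y_U]
=\E\Big[g\,\big(\E[f_i\mid Y_{U\cup B(z)}]-\E[f_i\mid Y_U]\big)\ \Big|\ Y_U\Big].
\]
The second moment of this expression is at most $\Phi(U\cup B(z))-\Phi(U)$, where $\Phi$ is defined from $f_i$. As $z$ runs along one line of slope $d_i$, the variable $f_i$ stays the same and the sets $B(z)$ are disjoint. Apply Lemma \ref{lem:pin} to each of the at most $2Nw$ such lines and divide by $|\Gamma|$. The averaged second moment is at most $2\theta^{-r}/w$. Cauchy--Schwarz and telescoping over $i$ give \eqref{eq:indep}.

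\smallskip\noindent\emph{Step 4: the contradiction.}
Let $J(z)$ indicate that $z$ lies on a line of $\mathcal C$ whose direction is not in $\mathcal D$. Such a line has at most $1+Nw/h\le\kappa Nw$ points of $\Gamma$. Hence $\E J(z)\le\kappa t/w\le\kappa/64$.

Let $F_I(z)=\prod_{d\in I}\one[\ell_d(z)\in\mathcal A\setminus\mathcal C]$. If $F_I(z)=1$, then $z$ is marked, so $\mathcal C$ covers it by a line whose direction is not in $I$. Therefore
\[
F_I(z)-\sum_{\delta\in\mathcal D\setminus I}F_I(z)\,\one[\ell_\delta(z)\in\mathcal C]\le J(z).
\]
Condition on $\F$ and replace each of the at most $|\mathcal D|$ terms on the left by the product in \eqref{eq:indep}. This gives the left side of \eqref{eq:good}. We bound the error by the sum of the errors of all edges, of which there are at most $N^r$. As \eqref{eq:good} holds for some edge with probability at least $3/4$,
\[
\frac{3\kappa}8\le\frac\kappa{64}+N^r|\mathcal D|\,\eta .
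\]
But $N^r|\mathcal D|\eta/\kappa\le12\sqrt2\,rN^{r+9r-18r}\le1/4$, which is a contradiction.
\end{proof}

\subsection{From lines to turning angles}
Divide $[0,M)^2$ into $(M/w)^2$ half-open squares of side $w$, called \emph{cells}. The next proposition is our link between line covers and angles. Its proof combines F\'ary's inequality between length and curvature \cite{Fary} with a count of lattice corners in the spirit of Jarn\'ik \cite{Jarnik}.

\begin{proposition}\label{prop:tile}
Every set $P\subseteq(\mathbb{Z}\times\frac1N\mathbb{Z})\cap[0,M)^2$ with at least two points satisfies
\[
\sum_{\text{cells }C}\lc(P\cap C)\le\frac{5M}{w}\,OPT(P).
\]
\end{proposition}
\begin{proof}
Consider an optimal cycle cover, with total angle $T$ and length $L$. Let $o$ be the center of the square. A cycle with nodes $z_i$ and unit arc directions $t_i$ has length
\[
\sum_i\langle t_i,z_{i+1}-z_i\rangle=\sum_i\langle t_{i-1}-t_i,z_i-o\rangle .
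\]
Since $\|t_{i-1}-t_i\|$ is at most the angle at $z_i$, we get $L\le MT$.

Let $s$ be the number of nodes with a nonzero angle. They divide the cycles into $s$ straight segments. Suppose that consecutive segment vectors $a,b$ make an angle $\alpha>0$. If $\alpha<\pi$, then $\alpha\|a\|\|b\|\ge|\det(a,b)|\ge1/N$. If $\alpha=\pi$, then $\alpha\|a\|\|b\|\ge1/N^2$. In both cases the AM--GM inequality gives
\[
M\alpha+\|a\|+\|b\|\ge3(M/N^2)^{1/3}=3w .
\]
Summing yields $3ws\le MT+2L$, so $s\le MT/w$.

A segment with vector $a$ meets at most $3+2\|a\|/w$ cells. The segments meeting a cell cover all its points. So the sum in the statement is at most $3s+2L/w\le5MT/w$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:transfer}
With probability at least $0.9$, we have $|P_H|\ge2$, $n_d\le4\mu$ for all $d$, and
\[
\frac{\mu\,\tau(H)}{1280}\le OPT(P_H)\le8\pi\mu\,\tau(H).
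\]
The same inequalities then hold for the cheapest Hamiltonian cycle.
\end{theorem}
\begin{proof}
Switching one line on or off changes $Z$ only on that line, so it changes $\lc(Z)$ by at most one. The Efron--Stein inequality gives $\operatorname{Var}\lc(Z)\le2N^2wp=2w$. By Proposition \ref{prop:cell} and Chebyshev's inequality,
\[
\Pr\big(\lc(Z)<\tau w/(128N)\big)\le2^{15}N^2/w\le0.01 .
\]
The law of the marked set is invariant under integer translations. Hence $\lc(P_H\cap C)$ is distributed as $\lc(Z)$ for every cell $C$. By Markov's inequality, with probability at least $0.98$ at least half of the cells need $\tau w/(128N)$ lines or more. In that case $|P_H|\ge2$, and Proposition \ref{prop:tile} gives
\[
OPT(P_H)\ge\frac w{5M}\cdot\frac{M^2}{2w^2}\cdot\frac{\tau w}{128N}=\frac{\mu\tau}{1280}.
\]
Each $n_d$ is binomial with mean at most $2\mu$. By Chebyshev's inequality, some $n_d$ exceeds $4\mu$ with probability at most $N/(2\mu)\le0.01$. Proposition \ref{prop:complete} supplies the upper bounds.
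\end{proof}

\section{Worst-Case Quality of the Bounds}\label{sec:gaps}
In this section we apply Theorem \ref{thm:transfer} to hypergraphs whose vertex cover relaxations are weak.

\subsection{The incident weak sum bound}
\begin{theorem}\label{thm:gap}
There are a constant $c>0$ and arbitrarily large planar point sets $P$ with
\[
OPT(P)\ge\frac{c\log n}{\log\log n}\,v_{CG}\ge\frac{c\log n}{\log\log n}\,v^1_{LBB}.
\]
\end{theorem}
\begin{proof}
Let $H$ consist of all $r$-subsets of a set of size $N=2r$. Then $\tau(H)=r+1$ and $\tau^*(H)\le2$. Theorem \ref{thm:transfer} and Proposition \ref{prop:complete} give a point set with $OPT/v_{CG}=\Omega(r)$ and $\log n=O(r\log r)$. Since $OPT\le\pi n$, the size $n$ tends to infinity with $r$. The second inequality follows from Proposition \ref{prop:walk}.
\end{proof}

\subsection{All linearization based bounds and the Lasserre hierarchy}
The degree of a function of binary variables is that of its multilinear polynomial.

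\begin{definition}
A \emph{pseudo-expectation} of degree $D$ is a linear functional $\pE$ on the functions of degree at most $D$, with $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le D/2$. It \emph{satisfies} $g=0$ if $\pE[fg]=0$ whenever $\deg f+\deg g\le D$.
\end{definition}

The Lasserre bound $v^k_{Las}$ is the minimum of $\pE[x^TQx]$ over pseudo-expectations of degree $2k$ that satisfy \eqref{eq:deg}. For a hypergraph $H$ we use binary variables $s_d$, one for each vertex, and put $m_I(s)=\prod_{d\in I}(1-s_d)$. A \emph{pseudo-cover} of $H$ is a pseudo-expectation that satisfies $m_I=0$ for all edges $I$. Its size is $\sum_d\pE s_d$.

The tours of Proposition \ref{prop:complete} cannot be applied to a pseudo-cover, because the successor of a point may depend on too many variables. The next proposition removes this obstacle.

\begin{proposition}\label{prop:local}
Let $k\ge2$, and let $H$ have a pseudo-cover of degree $2k(r^2+1)$ and size $\tilde\tau$. Then there is a planar set $P'$ of $N^{O(r)}$ points with $OPT(P')\ge\mu\tau(H)/2560$ and
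\[
\max\{v^*_{LBB},\,v^k_{Las}\}\le2\pi\,(4\mu\tilde\tau+M/r+3).
\]
\end{proposition}
\begin{proof}
Fix $P_H=\{z_1,\dots,z_m\}$ as in Theorem \ref{thm:transfer}. For each $z_i$ fix an edge $I_i$ that marks it. Call the vertical lines $x=jr-1/N$, for $0\le j\le\lceil M/r\rceil$, \emph{posts}. We obtain $P'$ by adding three kinds of points.
\begin{itemize}
\item \emph{Anchors} are the intersections of the posts with the active lines counted by the $n_d$. On a post, a standard line of slope $d$ has $y\equiv-d/N \pmod 1$. So each anchor lies on just one standard line.
\item \emph{Guards} lie on the posts, one between any two consecutive anchors and one beyond each extreme anchor.
\item \emph{Reserve points} $o_0,\dots,o_m$ lie in this order on the line $x=-1$.
\end{itemize}
Shortcut an optimal cycle cover of $P'$ to $P_H$. Replace each cycle that is left with one node by a two-node cycle through it, which costs $2\pi$. Lemma \ref{lem:merge} gives $OPT(P_H)\le2\,OPT(P')$, which proves the lower bound.

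For every $s\in\{0,1\}^N$ we now define a cycle cover $x(s)$ of $P'$. If $m_{I_i}(s)=0$, assign $z_i$ to the line $\ell_d(z_i)$ for the least $d\in I_i$ with $s_d=1$. There are three kinds of cycles.
\begin{itemize}
\item Each of the active lines with $s_d=1$ carries a cycle through its anchors and assigned points, in their order along the line.
\item Each post carries a cycle through its guards and its remaining anchors, in order.
\item The last cycle visits $o_0,\dots,o_m$, and visits $z_i$ between $o_{i-1}$ and $o_i$ if $m_{I_i}(s)=1$.
\end{itemize}
A standard line has at most $r$ marked points between consecutive anchors. Each arc variable $x_e(s)$ therefore depends on at most $r^2+1$ coordinates of $s$. So $F\mapsto\pE F(x(s))$ is a pseudo-expectation of degree $2k$. It satisfies \eqref{eq:deg}, because $x(s)\in X$ for every $s$.

Every cycle except the last costs $2\pi$. The cost of the last is a polynomial of degree at most two in the bits $m_{I_i}(s)$, with constant term $2\pi$. Its other terms vanish under $\pE$. Hence
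\[
\pE\big[x(s)^TQx(s)\big]=2\pi\Big(\sum_dn_d\,\pE s_d+\lceil M/r\rceil+2\Big)\le2\pi(4\mu\tilde\tau+M/r+3).
\]
This bounds $v^k_{Las}$.

Finally, let $\hat Q\le Q$ be linearizable with vector $\hat p$. The functions $x_e(s)$ and $x_e(s)x_f(s)$ equal their own squares, so they have nonnegative pseudo-expectation. Thus $\bar x=\pE x(s)$ is a nonnegative solution of \eqref{eq:deg}, and lies in the convex hull of $X$ by total unimodularity. Since $x(s)^T\hat Qx(s)=\hat p^Tx(s)$ for every $s$,
\[
\min_{x\in X}\hat p^Tx\le\hat p^T\bar x=\pE\big[x(s)^T\hat Qx(s)\big]\le\pE\big[x(s)^TQx(s)\big].
\]
This bounds $v^*_{LBB}$.
\end{proof}

We obtain suitable hypergraphs by the classical composition of hypergraphs. Put $H^{[1]}=H$. An edge of $H^{[j]}$ is a set $\bigcup_{v\in I}\{v\}\times I_v$, where $I$ is an edge of $H$ and each $I_v$ is an edge of $H^{[j-1]}$. If $H$ is $r$-uniform on $N$ vertices, then $H^{[j]}$ is $r^j$-uniform on $N^j$ vertices. A set covers $H^{[j]}$ exactly when the vertices $v$ whose fibers cover $H^{[j-1]}$ form a cover of $H$. Hence
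\begin{equation}\label{eq:power}
\tau(H^{[j]})=\tau(H)^j .
\end{equation}
The next lemma uses the method of Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck}, in its version for linear codes due to Tulsiani \cite{Tulsiani}.

\begin{lemma}\label{lem:pseudo}
Let $q$ be a large prime and $r=(q+1)^q$. There is an $r$-uniform hypergraph $H$ on $N$ vertices, with $\log N=O(\log^2r)$ and $\tau(H)\ge N/4$, that has a pseudo-cover of degree $4r^4$ and size at most $3N/r$.
\end{lemma}
\begin{proof}
Let $\Delta=(2q)^{q+1}$, $\sigma=\Delta^{16}$ and $N_0=\Delta^{32}$. Form $H_0$ from $\Delta N_0$ independent uniform $(q+1)$-subsets of $N_0$ vertices. With positive probability it has the following two properties.

First, every set of $N_0/q$ vertices contains an edge. A given edge falls in such a set with probability at least $1/\Delta$, so the property fails with probability at most $2^{N_0}\exp(-N_0)$.

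Second, any $t$ edges with $1\le t\le\sigma$ cover more than $(q+1)t-5t/4$ vertices. When their vertices are revealed one at a time, each repeats an earlier one with probability at most $2(q+1)t/N_0$. So the failure probability for a given $t$ is at most
\[
\binom{\Delta N_0}{t}2^{(q+1)t}\Big(\frac{2(q+1)t}{N_0}\Big)^{5t/4}
\le\Big(3\Delta^3(\sigma/N_0)^{1/4}\Big)^t=(3/\Delta)^t .
\]

Fix such an $H_0$ and let $H=H_0^{[q]}$, so that $N=N_0^q$. Then $\log N=O(q^2\log q)=O(\log^2r)$, and \eqref{eq:power} gives $\tau(H)\ge(1-1/q)^qN\ge N/4$.

Take $q$ disjoint copies of $H_0$, with a variable $\xi_{i,v}\in\mathbb{F}_q$ for vertex $v$ of copy $i$. Order each edge and place on it the code
\[
\{(a,\ a+b,\ \dots,\ a+(q-1)b,\ b)\mid a,b\in\mathbb{F}_q\}.
\]
Every codeword has a zero entry. Any two coordinates are independent, so every nonzero word of the dual code has weight at least three. We call the dual words \emph{checks}.

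Consider a sum of nonzero checks on $t$ distinct edges, where $1\le t\le\sigma$. By the second property, fewer than $5t/2$ incidences of these edges are at shared vertices. So the sum has weight more than $t/2$. In particular, its weight is at least two.

Call a vector \emph{short} if it is a sum of checks on at most $\sigma/4$ edges. The weight bound shows that a sum or difference of two short vectors is short, provided that its weight is at most $\sigma/8$. For $\gamma$ of weight at most $\sigma/8$, let $\chi_\gamma(\xi)=\exp(2\pi\mathrm{i}\langle\gamma,\xi\rangle/q)$. Put $\pE\chi_\gamma=1$ if $\gamma$ is short and $\pE\chi_\gamma=0$ otherwise, and extend linearly. This functional is real on real functions.

Having a short difference is an equivalence relation on vectors of weight at most $\sigma/16$. So for $f=\sum f_\gamma\chi_\gamma$ supported on such vectors,
\[
\pE|f|^2=\sum_{\text{classes }K}\Big|\sum_{\gamma\in K}f_\gamma\Big|^2\ge0 .
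\]
The indicator that $\xi$ is a codeword on a given edge is the average of $\chi_\gamma$ over the checks on that edge. Multiplying a function by this indicator therefore preserves $\pE$, as long as at most $\sigma/8$ variables are involved in total.

Now substitute $s_{(v_1,\dots,v_q)}=\prod_i\one[\xi_{i,v_i}=0]$. Since $4qr^4\le\sigma/8$, we obtain a pseudo-expectation of degree $4r^4$. An edge $I$ of $H$ is built from edges of $H_0$, and we regard those used in coordinate $i$ as edges of copy $i$. If $\xi$ is a codeword on all of them, we can choose zeros $v_1,\dots,v_q$ successively, so $m_I=0$. Multiplying by the indicators of these edges shows that $\pE$ satisfies $m_I=0$.

No nonzero short vector has at most one nonzero entry in each copy. Hence $\p E s_d=q^{-q}\le3/r$ for each vertex $d$ of $H$.
\end{proof}

\begin{theorem}\label{thm:las}
There are a constant $c>0$ and arbitrarily large planar point sets $P$ with
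\[
OPT(P)\ge\frac{c\log n}{(\log\log n)^2}\,\max\big\{v^*_{LBB},\ v^{\lfloor\log n\rfloor}_{Las}\big\}.
\]
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:local} with $k=r^2$ to the hypergraph of Lemma \ref{lem:pseudo}. The optimum is $\Omega(M)$, while both bounds are $O(M/r)$. Moreover, $\log n=O(r\log^2r)$. Hence $r=\Omega(\log n/(\log\log n)^2)$, and $k\ge\log n$ for large $q$.
\end{proof}

\section{Inapproximability}\label{sec:hard}
In this section we show that no efficient method is likely to do much better than $LBB1$. We use the following consequence of a theorem of Dinur et al.\ \cite{DGKR}. For every fixed $r_0\ge4$, given an $r_0$-uniform hypergraph $H_0$ and an integer $K\ge1$, it is $\mathcal{NP}$-hard to distinguish $\tau(H_0)\le K$ from $\tau(H_0)\ge(r_0-2)K$.

\begin{theorem}\label{thm:hard}
The following hold for both the \textsc{Angle-CCP} and the \textsc{Angle-TSP} in the plane.
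\begin{enumerate}
\item[(a)] Unless $\mathcal{NP}=\mathcal{ZPP}$, no polynomial time algorithm has a constant approximation ratio.
\item[(b)] Unless $\mathcal{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$, no polynomial time algorithm has ratio $O((\log n)^{1-\varepsilon})$ for any fixed $\varepsilon\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $(H_0,K)$ with $N_0$ vertices and an integer $j\ge1$, sample $P_H$ for $H=H_0^{[j]}$. Suppose that an algorithm has ratio at most $R$ on instances with at most $NM^2$ points. If $|P_H|<2$ or some $n_d>4\mu$, accept. Otherwise run the algorithm and evaluate the cost of its output to within $1$. Accept if this estimate is at most $26R\mu K^j$.

If $\tau(H_0)\le K$, we always accept, by Proposition \ref{prop:complete} and \eqref{eq:power}. If $\tau(H_0)\ge(r_0-2)K$, then by Theorem \ref{thm:transfer} we reject with probability at least $0.9$, provided that
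\begin{equation}\label{eq:need}
(r_0-2)^j\ge40000\,R .
\end{equation}

For (a), take $j=1$ and a large constant $r_0$. The procedure takes polynomial time. So $\mathcal{NP}\subseteq\mathrm{co}\mathcal{RP}$, which implies $\mathcal{NP}=\mathcal{ZPP}$.

For (b), fix $r_0$ with $r_0-2\ge r_0^{1-\varepsilon/3}$. Take the least $j$ with $r:=r_0^j\ge(\log N_0)^{6/\varepsilon}$. For large $N_0$ we have $\log N=j\log N_0\le r^{\varepsilon/3}$. The running time $N^{O(r)}$ is quasi-polynomial, and
\[
R=O\big((r\log N)^{1-\varepsilon}\big)=O\big(r^{1-2\varepsilon/3}\big).
\]
Since $(r_0-2)^j\ge r^{1-\varepsilon/3}$, condition \eqref{eq:need} holds for large $N_0$.
\end{proof}

\begin{remark}\label{rem:dist}
Theorems \ref{thm:gap}, \ref{thm:las} and \ref{thm:hard} also hold for angle-distance costs with any fixed $\beta>0$. Shrink the point set to diameter at most $1/(\beta n)$. Angles are unchanged, and distances add at most $1$ to the cost of any cycle cover and of each relaxed solution used above.
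\end{remark}

\section{Conclusion}
The accuracy of $LBB1$ on angular test instances is not guaranteed by the geometry. Its worst-case ratio is logarithmic up to a factor $\log\log n$, see Theorems \ref{thm:upper} and \ref{thm:gap}. Nevertheless, this linear program is close to the best available in the worst case. No other sufficient condition for linearizability, and no Lasserre level up to $\log n$, improves the ratio by more than a factor $O((\log\log n)^2)$, see Theorem \ref{thm:las}. Theorem \ref{thm:hard} gives a similar limit for all efficient algorithms.

Two points remain open. We have not shown that the ratio of $LBB1$ is exactly $\Theta(\log n)$. Our reduction is also randomized, so we have not obtained hardness from $\mathcal{P}\neq\mathcal{NP}$ alone.

\end{document}
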